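# Geometric Jensen-Shannon Divergence Between Log-Concave Measures On Hilbert Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minh and Nielsen proved that their regularized geometric Jensen-Shannon divergence converges to the exact divergence for equivalent, centered Gaussian measures on a Hilbert space. We extend the regularization to all Borel probability measures. We prove the limit theorem for every non-singular pair and for every log-concave pair, with limit $+\infty$ for singular log-concave pairs. The singular case rests on a sharp dimension-free inequality: among log-concave pairs with both Kullback-Leibler divergences prescribed, the geometric Jensen-Shannon divergence is smallest for two translates of an asymmetric Laplace law. If only one measure of a singular pair is log-concave, even Gaussian, the limit can be finite or fail to exist, and we determine all possible lower and upper limits. For Gaussian pairs we also obtain rates of convergence and of blow-up.

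## 1 Introduction

We begin with the definitions. Throughout, $0<\alpha<1$ and $\beta=1-\alpha$. Let $P,Q$ be probability measures with densities $p,q$ relative to a common measure. Their Kullback-Leibler (KL) divergence is $\mathrm{KL}(P\|Q)=\int p\log(p/q)\in[0,\infty]$. We write
$$J(P,Q)=\mathrm{KL}(P\|Q)+\mathrm{KL}(Q\|P),\qquad Z_\alpha(P,Q)=\int p^\beta q^\alpha\in[0,1].$$

**Geometric Jensen-Shannon divergence.** Unless $P\perp Q$, we have $Z_\alpha>0$, and the geometric mixture $M$ with density $p^\beta q^\alpha/Z_\alpha$ exists. Following Nielsen [10], set
$$\mathrm{JS}_{G_\alpha}(P\|Q)=\beta\,\mathrm{KL}(P\|M)+\alpha\,\mathrm{KL}(Q\|M).$$
Expanding the logarithms gives
$$\mathrm{JS}_{G_\alpha}(P\|Q)=\alpha\beta\,J(P,Q)+\log Z_\alpha(P,Q),\tag{1}$$
with both sides infinite if $P,Q$ are not equivalent. For $\alpha=1/2$ this is [11, Proposition 3]. When $P\perp Q$, we put $\mathrm{JS}_{G_\alpha}(P\|Q)=\infty$.

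**Regularization on Hilbert space.** Minh and Nielsen [8] defined a regularized divergence $\mathrm{JS}^\gamma_{G_\alpha}$, $\gamma>0$, between Gaussian measures on a Hilbert space. They proved that it tends to $\mathrm{JS}_{G_\alpha}$ as $\gamma\to0^+$ when the measures are centered and equivalent. For nondegenerate equivalent Gaussians, nonzero means can be handled by combining (1) with Minh's limit theorems for regularized KL and Rényi divergences [7, Theorems 2 and 3]. We regard that case as known. Regularized KL divergences between singular Gaussians are used for testing in [13].

**Singular pairs.** Near a singular pair, (1) has the form $\infty-\infty$, and the terms can cancel. For example, if $P=(1-\varepsilon,\varepsilon)$ and $Q=(\varepsilon,1-\varepsilon)$, then $J\to\infty$ but $\mathrm{JS}_{G_{1/2}}\to\log 2$ as $\varepsilon\to0$. Limit theorems for the two terms therefore do not decide the singular case.

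**Results.** Theorem 2 finds the greatest possible cancellation in (1) for log-concave measures. Theorem 3 then extends the limit theorem of [8] to all non-singular pairs and all log-concave pairs. Theorem 4 shows that log-concavity of just one measure is not enough. Theorem 5 gives Gaussian rates, including the exact order of the error in the setting of [8].

**Related inequalities.** Without shape constraints, sharp inequalities between $f$-divergences reduce to finitely supported pairs [4]. Sharp comparisons of Rényi divergences between a strongly log-concave measure and a Gaussian appear in [3]. Theorem 2 allows two arbitrary log-concave measures, and we know of no earlier version. Its proof combines Prékopa's theorem [12], the representation of divergences by testing errors [6], and a classical sign-change argument [5].

## 2 Background for the infinite-dimensional setting

Let $\mathcal H$ be a real separable Hilbert space, of finite or infinite dimension, and let $\mathcal P(\mathcal H)$ be the set of its Borel probability measures.

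**Log-concave measures.** A probability measure on $\mathbb R^n$ is log-concave if it is a point mass or has a log-concave density on an affine subspace. A measure in $\mathcal P(\mathcal H)$ is log-concave if all its finite-dimensional continuous linear images are. By Borell [2], this agrees with the definition by the Brunn-Minkowski inequality. Examples are Gaussian measures, Gaussian measures conditioned on convex sets of positive measure, and laws of convergent series with independent Laplace or uniform coefficients.

Prékopa's theorem [12] states that integrating a log-concave function on $\mathbb R^n\times\mathbb R^m$ over the first variable gives a log-concave function of the second. In particular, the convolution of a log-concave measure on $\mathbb R^n$ with $\mathcal N(0,\gamma I)$ has a log-concave density.

**Gaussian measures.** By the Feldman-Hájek theorem [1], two Gaussian measures $\mu_i=\mathcal N(m_i,C_i)$, $i=0,1$, are equivalent or mutually singular. If they are equivalent, we translate and restrict to their common support, so that $\ker C_0=\{0\}$. Then
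$$m_1-m_0=C_0^{1/2}v,\qquad C_1=C_0^{1/2}(I-S)C_0^{1/2},\tag{2}$$
where $v\in\mathcal H$, $S$ is self-adjoint and Hilbert-Schmidt, and $I-S$ is positive and invertible.

**The regularized divergence of Minh and Nielsen.** For any two Gaussian measures, put
$$A_i=C_i+\gamma I,\quad C_{\alpha,\gamma}=(\beta A_0^{-1}+\alpha A_1^{-1})^{-1},\quad m_{\alpha,\gamma}=C_{\alpha,\gamma}(\beta A_0^{-1}m_0+\alpha A_1^{-1}m_1).$$
The operators $T_i=C_{\alpha,\gamma}^{-1}A_i$ differ from $I$ by trace class operators. The quantity in [8, Definition 1] is
$$\beta R_0+\alpha R_1,\qquad R_i=\tfrac12\|C_{\alpha,\gamma}^{-1/2}(m_i-m_{\alpha,\gamma})\|^2+\tfrac12\big[\operatorname{tr}(T_i-I)-\log\det T_i\big],\tag{3}$$
where $\det$ is the Fredholm determinant.

**Theorem 1** ([8, Theorem 5])**.** *If $\mu_0,\mu_1$ are equivalent centered Gaussian measures, then (3) tends to $\mathrm{JS}_{G_\alpha}(\mu_0\|\mu_1)$ as $\gamma\to0^+$.*

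## 3 Geometric Jensen-Shannon Divergence Between Log-Concave Measures

For $x,y>0$ define
$$\eta(x)=1-\frac{1-e^{-x}}{x},\qquad \zeta_\alpha(x,y)=\alpha e^{-\beta x}+\beta e^{-\alpha y}+\alpha\beta(x+y)\int_0^1e^{-(1-t)\beta x-t\alpha y}\,dt.$$

**Theorem 2 (Sharp lower bound).** *Let $K_0,K_1\in(0,\infty)$. There are unique $x,y>0$ with*
$$K_0=y\,\eta(x),\qquad K_1=x\,\eta(y).\tag{4}$$
*If $\mu_0,\mu_1\in\mathcal P(\mathcal H)$ are log-concave, $\mathrm{KL}(\mu_0\|\mu_1)=K_0$ and $\mathrm{KL}(\mu_1\|\mu_0)=K_1$, then*
$$\mathrm{JS}_{G_\alpha}(\mu_0\|\mu_1)\ge\alpha\beta(K_0+K_1)+\log\zeta_\alpha(x,y).\tag{5}$$
*The bound is attained, for all $\alpha$ simultaneously, by the densities $f(\cdot-y)$ and $f(\cdot+x)$ on a line, where*
$$f(z)=\theta(1-\theta)\min\{e^{\theta z},e^{-(1-\theta)z}\},\qquad\theta=\frac{x}{x+y}.\tag{6}$$

**Corollary 1.** *For all log-concave $\mu_0,\mu_1\in\mathcal P(\mathcal H)$,*
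$$J(\mu_0,\mu_1)\le\frac{4}{\alpha^2\beta^2}\exp\mathrm{JS}_{G_\alpha}(\mu_0\|\mu_1).\tag{7}$$
*The exponential growth is optimal: there are log-concave pairs on $\mathbb R$ with $J\to\infty$ and $\mathrm{JS}_{G_\alpha}=\log(\alpha\beta J)-\alpha^2-\beta^2+o(1)$.*

## 4 Regularized Geometric Jensen-Shannon Divergence Between Arbitrary Measures

Replacing $C$ by $C+\gamma I$ amounts to adding white noise. This can be done to any measure, provided the result is viewed on a sequence space.

**Definition 1.** Fix an orthonormal basis $(e_k)$ of $\mathcal H$. Let $X$ have law $\mu\in\mathcal P(\mathcal H)$, and let $\xi_k$ be independent standard normal variables, independent of $X$. For $\gamma\ge0$, let $\mu^\gamma$ be the law of the sequence $(\langle X,e_k\rangle+\sqrt\gamma\,\xi_k)_k$. For $\gamma>0$ define
$$\mathrm{JS}^\gamma_{G_\alpha}(\mu_0\|\mu_1)=\mathrm{JS}_{G_\alpha}(\mu_0^\gamma\|\mu_1^\gamma).$$

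When the pair is clear, we write $\mathrm{JS}$ and $\mathrm{JS}^\gamma$, and put $J^\gamma=J(\mu_0^\gamma,\mu_1^\gamma)$ and $Z_\alpha^\gamma=Z_\alpha(\mu_0^\gamma,\mu_1^\gamma)$.

**Proposition 1.** *For $\gamma>0$, the measures $\mu_0^\gamma,\mu_1^\gamma$ are equivalent. The value $\mathrm{JS}^\gamma$ does not depend on the basis, and it is finite if $\mu_0,\mu_1$ have finite second moments. For Gaussian measures it equals (3).*

**Theorem 3 (Limiting behavior).** *Let $\mu_0,\mu_1\in\mathcal P(\mathcal H)$. Suppose that they are not mutually singular, or that both are log-concave. Then*
$$\lim_{\gamma\to0^+}\mathrm{JS}^\gamma_{G_\alpha}(\mu_0\|\mu_1)=\mathrm{JS}_{G_\alpha}(\mu_0\|\mu_1)\in[0,\infty].$$
*In particular, this holds for Gaussian measures with arbitrary means and covariances, and for these the limit is finite exactly when $\mu_0\sim\mu_1$.*

The next theorem describes what can happen to the remaining pairs. Let $h(\alpha)=-\alpha\log\alpha-\beta\log\beta$.

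**Theorem 4 (General singular pairs).**

1. *If $\mu_0\perp\mu_1$, then $\liminf_{\gamma\to0^+}\mathrm{JS}^\gamma\ge h(\alpha)$.*
2. *Let $\mu_0$ be any Gaussian measure other than a point mass, and let $h(\alpha)\le a\le a'\le\infty$. There exists $\mu_1\in\mathcal P(\mathcal H)$ with $\mu_1\perp\mu_0$ and*
$$\liminf_{\gamma\to0^+}\mathrm{JS}^\gamma=a,\qquad\limsup_{\gamma\to0^+}\mathrm{JS}^\gamma=a'.$$

**Theorem 5 (Rates for Gaussian measures).** *Let $\mu_i=\mathcal N(m_i,C_i)$ and $\delta=m_1-m_0$.*

1. *For all $\gamma>0$,*
$$\alpha\beta\Big(1-\frac1{1+2\sqrt{\alpha\beta}}\Big)J^\gamma\le\mathrm{JS}^\gamma\le\alpha\beta J^\gamma,\tag{8}$$
*where*
$$J^\gamma=\tfrac12\langle\delta,(A_0^{-1}+A_1^{-1})\delta\rangle+\tfrac12\|A_0^{-1/2}(C_1-C_0)A_1^{-1/2}\|_{\mathrm{HS}}^2.$$
*Both constants in (8) are best possible.*

2. *Suppose $\mu_0\sim\mu_1$. In the notation of (2), put*
$$\kappa=\max\{\|I-S\|,\|(I-S)^{-1}\|\},\quad\Pi_\gamma=\gamma(C_0+\gamma I)^{-1},\quad\omega(\gamma)=\operatorname{tr}(\Pi_\gamma S^2).$$
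*Then $\mathrm{JS}<\infty$ and*
$$|\mathrm{JS}-\mathrm{JS}^\gamma|\le\alpha\beta\kappa^4\Big[2\langle v,\Pi_\gamma v\rangle+\big(\tfrac12+2\|v\|^2\big)\omega(\gamma)\Big].\tag{9}$$
*If $m_0=m_1$, then $\mathrm{JS}^\gamma$ is nonincreasing in $\gamma$, and*
$$\frac{\alpha\beta}{4\kappa^4}\,\omega(\gamma)\le\mathrm{JS}-\mathrm{JS}^\gamma\le\frac{\alpha\beta\kappa^4}{2}\,\omega(\gamma).\tag{10}$$

**The rate in Theorem 1.** Take the basis with $C_0e_k=\lambda_ke_k$, and put $\sigma(s)=\sum_{\lambda_k\le s}\|Se_k\|^2$. Then
$$\tfrac12\sigma(\gamma)\le\omega(\gamma)=\int_0^\infty\frac{\sigma(\gamma s)}{(1+s)^2}\,ds.$$
For $0<r<1$, the error in Theorem 1 is therefore $O(\gamma^r)$ if and only if $\sigma(\gamma)=O(\gamma^r)$. It is $o(\gamma)$ only when $S=0$. This parallels the converse and saturation results for Tikhonov regularization [9].

## 5 Proofs of Main Results

### 5.1 The testing function and the regularization

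For probability measures $P,Q$ and $u\in\mathbb R$, define the testing function
$$b(u)=\int\min\{p,e^uq\}=\inf_{0\le\varphi\le1}\Big(\int\varphi\,dP+e^u\int(1-\varphi)\,dQ\Big).\tag{11}$$
Put $\Delta(u)=\min\{1,e^u\}-b(u)\ge0$. By (11), applying the same Markov kernel to $P$ and $Q$ cannot decrease $b$. The next two lemmas are forms of standard facts about $f$-divergences; see [6].

**Lemma 1.** *With integrals over $\mathbb R$,*
$$\mathrm{KL}(P\|Q)=\int\Delta\,du,\qquad\mathrm{KL}(Q\|P)=\int e^{-u}\Delta\,du,\qquad Z_\alpha=\alpha\beta\int e^{-\alpha u}b\,du.$$

*Proof.* We have $\Delta(u)=\int(p-e^uq)_+$ for $u>0$, and $\Delta(u)=\int(e^uq-p)_+$ for $u<0$. For numbers $p,q\ge0$,
$$\int_0^\infty(p-e^uq)_+\,du+\int_{-\infty}^0(e^uq-p)_+\,du=p\log\frac pq-p+q,$$
$$\int_{\mathbb R}e^{-\alpha u}\min\{p,e^uq\}\,du=\frac{p^\beta q^\alpha}{\alpha\beta}.$$
Tonelli's theorem gives the first and third formulas. Exchanging $P$ and $Q$ replaces $\Delta(u)$ by $e^u\Delta(-u)$, which gives the second. ∎

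Given $\mu_0,\mu_1\in\mathcal P(\mathcal H)$, let $b$ be their testing function. Let $b_\gamma$ be that of $(\mu_0^\gamma,\mu_1^\gamma)$, and $b_{\gamma,n}$ that of the marginals of this pair on the first $n$ coordinates.

**Lemma 2.** *Pointwise, $b_{\gamma,n}\downarrow b_\gamma$ as $n\uparrow\dim\mathcal H$, and $b_\gamma\downarrow b$ as $\gamma\downarrow0$. In both limits, $J$ increases and $Z_\alpha$ decreases to its value for the limiting pair.*

*Proof.* The coordinates generate the Borel $\sigma$-algebra of $\mathcal H$, so $b_0=b$. Monotonicity holds because discarding coordinates and adding independent noise are Markov kernels.

By density in $L^1(\mu_0^\gamma+\mu_1^\gamma)$, the infimum in (11) may be restricted to continuous functions $\varphi$ of finitely many coordinates. This gives the first limit. For such $\varphi$ we have $\int\varphi\,d\mu_i^\gamma\to\int\varphi\,d\mu_i^0$. Hence $\limsup_{\gamma\to0}b_\gamma\le b_0$, which gives the second limit. The last assertion follows from Lemma 1 by monotone and dominated convergence. ∎

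*Proof of Proposition 1.* For $w\in\mathcal H$, let $N_w=\bigotimes_k\mathcal N(\langle w,e_k\rangle,\gamma)$. By the Cameron-Martin theorem [1], $N_w\sim N_0$. Hence each $\mu_i^\gamma=\int N_w\,d\mu_i(w)$ is equivalent to $N_0$.

Since $\mathrm{KL}(N_w\|N_{w'})=\|w-w'\|^2/(2\gamma)$, joint convexity of KL gives $J^\gamma\le\mathbb E\|X_0-X_1\|^2/\gamma$ for any coupling of $\mu_0,\mu_1$. This proves finiteness.

Let $(Y_k)$ be the sequence of Definition 1 and let $(e'_j)$ be another orthonormal basis. The series $\sum_k\langle e'_j,e_k\rangle Y_k$ converge almost surely, and their joint law is the one constructed from $(e'_j)$. Thus each of the two regularized pairs is a measurable image of the other. Their testing functions agree, and by Lemma 1 and (1) so do their divergences.

Finally, let the measures be Gaussian, and let $\pi_n$ project onto the span of $e_1,\dots,e_n$. We have
$$T_0-I=\alpha A_1^{-1}(C_0-C_1),\qquad T_1-I=\beta A_0^{-1}(C_1-C_0).$$
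So (3) is jointly continuous in the means and, for the trace norm, in the covariances. At $(\pi_nm_i,\pi_nC_i\pi_n)$, the finite-dimensional Gaussian KL formula identifies (3) with the geometric Jensen-Shannon divergence of the $n$-dimensional marginals of $\mu_i^\gamma$. These divergences tend to $\mathrm{JS}^\gamma$ by (1) and Lemma 2, because $Z_\alpha^\gamma>0$. Since $\pi_nm_i\to m_i$ and $\pi_nC_i\pi_n\to C_i$ in trace norm, they also tend to (3). ∎

### 5.2 Proof of the sharp lower bound

The following lemma reduces the problem to one real variable, whatever the dimension of $\mathcal H$.

**Lemma 3.** *If $\mu_0,\mu_1$ are log-concave, then $b$ and every $b_\gamma$ are log-concave functions on $\mathbb R$.*

*Proof.* For $\gamma>0$, the $n$-dimensional marginals of $\mu_0^\gamma,\mu_1^\gamma$ have log-concave densities $p,q$. A minimum of concave functions is concave, so
$$(z,u)\longmapsto\min\{p(z),e^uq(z)\}$$
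is log-concave on $\mathbb R^n\times\mathbb R$. By Prékopa's theorem, $b_{\gamma,n}$ is log-concave. This property survives the pointwise limits of Lemma 2. ∎

*Proof of Theorem 2.* **Parameters.** The function $\eta(x)=\int_0^1(1-e^{-sx})\,ds$ is strictly increasing and strictly concave, with $\eta(0)=0$ and $\eta<1$. Hence $\epsilon(x)=x\eta'(x)/\eta(x)$ lies in $(0,1)$.

The first equation in (4) forces $y=K_0/\eta(x)$. With this choice,
$$x\eta(K_0)\le x\eta(y)\le x,\qquad\frac{d\log(x\eta(y))}{d\log x}=1-\epsilon(x)\epsilon(y)>0.$$
So $x\eta(y)$ takes the value $K_1$ exactly once.

**The extremal pair.** Let $p=f(\cdot-y)$ and $q=f(\cdot+x)$, with $f$ as in (6). These are log-concave probability densities. Since $\theta y=(1-\theta)x$,
$$\log\frac{p(z)}{q(z)}=\min\{y,\max\{-x,z\}\}.$$
For $-x\le u\le y$, their testing function is therefore
$$\hat b(u)=\int_{-\infty}^up+e^u\int_u^\infty q=e^{\theta(u-y)}.$$
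Outside this interval it equals $\min\{1,e^u\}$. Thus, on all of $\mathbb R$,
$$\hat b(u)=\min\{e^u,\ e^{\theta(u-y)},\ 1\}.$$
By Lemma 1, the first KL divergence of this pair is
$$(1-e^{-x})+y-\frac{1-e^{-x}}{\theta}=y\eta(x)=K_0.$$
Likewise the second is $x\eta(y)=K_1$. Integrating over $(-\infty,-x]$, $[y,\infty)$ and $[-x,y]$ gives $\alpha\beta\int e^{-\alpha u}\hat b\,du=\zeta_\alpha(x,y)$. So this pair attains equality in (5).

**Comparison.** Let $b$ be the testing function of $(\mu_0,\mu_1)$, and put $\psi=b-\hat b$. The two pairs have the same finite KL divergences, so Lemma 1 gives the absolutely convergent integrals
$$\int\psi\,du=\int e^{-u}\psi\,du=0.\tag{12}$$
Since $b\le\min\{1,e^u\}$,
$$\{\psi>0\}=\{u:b(u)e^{-\theta(u-y)}>1\}\subset[-x,y].$$
By Lemma 3, this set is an interval. If it has measure zero, (12) forces $\psi=0$ almost everywhere, and (5) is an equality.

Otherwise let $u_1<u_2$ be its endpoints. Choose $c_0,c_1$ so that
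$$\chi(u)=e^{-\alpha u}-c_0-c_1e^{-u}$$
vanishes at $u_1$ and $u_2$. By concavity of $s\mapsto s^\alpha$, we have $\chi\ge0$ on $[u_1,u_2]$ and $\chi\le0$ elsewhere. Hence $\chi\psi\ge0$, and (12) yields
$$Z_\alpha(\mu_0,\mu_1)-\zeta_\alpha(x,y)=\alpha\beta\int e^{-\alpha u}\psi\,du=\alpha\beta\int\chi\psi\,du\ge0.$$
Together with (1), this proves (5). ∎

*Proof of Corollary 1.* We may assume $\mu_0\ne\mu_1$ and $\mathrm{JS}<\infty$. Then Theorem 2 applies, and $J=y\eta(x)+x\eta(y)\le x+y$. The bound (5) is invariant under exchanging $(\alpha,x,y)$ with $(\beta,y,x)$, so assume $\beta x\le\alpha y$.

If $\beta x\le1$, then $\zeta_\alpha\ge\alpha/e$. Hence
$$\mathrm{JS}\ge\alpha\beta J-1+\log\alpha\ge\log(\alpha^2\beta J),$$
which implies (7).

If $\beta x>1$, put $\tau=\beta\eta(x)$. Since $\eta(1)=1/e$, we have $\beta/e<\tau<\beta$. The interval with center $\tau$ and radius $\alpha\beta/e$ therefore lies in $[0,1]$. Jensen's inequality on this interval gives
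$$\zeta_\alpha(x,y)\ge\frac{2\alpha^2\beta^2J}{e}\,e^{-(1-\tau)\beta x-\tau\alpha y}.$$
Moreover,
$$\alpha\beta J-(1-\tau)\beta x-\tau\alpha y=-\frac{\alpha\beta x}{y}(1-e^{-y})-\beta^2(1-e^{-x})\ge-\alpha^2-\beta^2\ge-1.$$
Thus $\mathrm{JS}\ge\log(2e^{-2}\alpha^2\beta^2J)$, and (7) follows from $e^2<8$.

For optimality, take the extremal pair with $x=\alpha s$ and $y=\beta s$, and let $s\to\infty$. Then
$$J=s-\frac\beta\alpha-\frac\alpha\beta+o(1),\qquad\zeta_\alpha=(1+\alpha\beta s)e^{-\alpha\beta s}.$$
Substitution in (1) gives the stated expansion. ∎

### 5.3 Proof of the limiting behavior

*Proof of Theorem 3.* By Lemma 2, $J^\gamma\uparrow J(\mu_0,\mu_1)$ and $Z_\alpha^\gamma\downarrow Z_\alpha(\mu_0,\mu_1)$. For a non-singular pair the second limit is positive, and (1) gives the result.

Now let the measures be log-concave and mutually singular, so that $J^\gamma\to\infty$. The proofs of (5) and (7) used only the log-concavity of the testing function. By Lemma 3 they apply to $(\mu_0^\gamma,\mu_1^\gamma)$. Hence
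$$\mathrm{JS}^\gamma\ge\log\frac{\alpha^2\beta^2J^\gamma}{4}\longrightarrow\infty.$$
The last assertion follows from the Feldman-Hájek dichotomy and the finiteness of the KL divergence between equivalent Gaussians [7, Theorem 2]. ∎

### 5.4 Proof for general singular pairs

*Proof of Theorem 4(1).* Since $b_\gamma(0)\to0$, there are events $B_\gamma$ with $\mu_0^\gamma(B_\gamma)\to0$ and $\mu_1^\gamma(B_\gamma)\to1$. Let $M_\gamma$ be the geometric mixture of $\mu_0^\gamma,\mu_1^\gamma$. Take a sequence realizing the lower limit along which $M_\gamma(B_\gamma)$ converges, say to $s\in[0,1]$. Restriction to the partition $\{B_\gamma,B_\gamma^c\}$ does not increase KL, and binary KL is lower semicontinuous. The lower limit is therefore at least $-\beta\log(1-s)-\alpha\log s\ge h(\alpha)$. ∎

*Proof of Theorem 4(2).* Splitting off a covariance eigenvector with positive eigenvalue, write $\mu_0=P\otimes\nu$, where $P$ is a nondegenerate Gaussian on $\mathbb R$. We take $\mu_1=Q\otimes\nu$. The common factor does not affect $\mathrm{JS}^\gamma$, so it suffices to construct $Q$ on $\mathbb R$.

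**Step 1: two-valued densities.** The function $g(z)=\alpha z+\log(1+e^{-z})$ increases from $h(\alpha)$ to $\infty$ on $[z_*,\infty)$, where $z_*=\log(\beta/\alpha)$. Choose $z_k\ge z_*$ with
$$z_{k+1}-z_k\to0,\qquad\liminf g(z_k)=a,\qquad\limsup g(z_k)=a'.$$
Take $x_1>|z_1|/\alpha$, and define
$$\alpha(x_{k+1}-x_k)=|z_{k+1}-z_k|+1/k,\qquad\beta y_k=\alpha x_k+z_k.$$
Both $x_k$ and $y_k$ are positive and increase to infinity, with increments tending to zero. Their ratio is bounded above and away from zero, because $z_*\le z_k\le z_1+\alpha x_k$.

Let $Q_k=L_kP$ be any probability measure whose density $L_k$ takes only the values $e^{-x_k}$ and $e^{y_k}$. Necessarily
$$P(L_k=e^{y_k})=\frac{1-e^{-x_k}}{e^{y_k}-e^{-x_k}}.$$
So $J_k=J(P,Q_k)$ and $Z_k=Z_\alpha(P,Q_k)$ depend only on $x_k,y_k$, and
$$J_k=(x_k+y_k)\frac{(1-e^{-x_k})(1-e^{-y_k})}{1-e^{-x_k-y_k}}=x_k+y_k+o(1),$$
$$Z_k=(1+o(1))(e^{-\alpha x_k}+e^{-\beta y_k}).$$
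Consequently,
$$\alpha\beta J_k+\log Z_k=g(z_k)+o(1),\quad J_{k+1}-J_k\to0,\quad\frac{Z_{k+1}}{Z_k}\to1,\quad Z_k\to0.\tag{13}$$

**Step 2: refinement.** Suppose $L_k$ is given, and let $N\in\mathbb N$. On each interval $[i/N,(i+1)/N)$, $i\in\mathbb Z$, the $P$-average of $L_k$ lies between $e^{-x_{k+1}}$ and $e^{y_{k+1}}$. Cut each interval in two and assign these values to the pieces so that the average is preserved. Call the resulting density $L^{(N)}$. Then $L^{(N)}P\to Q_k$ weakly.

Write $r_k^\gamma=dQ_k^\gamma/dP^\gamma$ and $F(r)=(r-1)\log r$. For fixed $\gamma>0$, the ratios $d(L^{(N)}P)^\gamma/dP^\gamma$ converge pointwise to $r_k^\gamma$, since the Gaussian kernel is bounded and continuous. They remain in $[e^{-x_{k+1}},e^{y_{k+1}}]$. Their images under $F$ and under $r\mapsto r^\alpha$ therefore converge in $L^1(P^\gamma)$.

**Step 3: induction.** Start from any admissible $L_1$ and $\gamma_0=1$. Given $L_k$, use Lemma 2 to choose $0<\gamma_k<\gamma_{k-1}/2$ with
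$$|J(P^{\gamma_k},Q_k^{\gamma_k})-J_k|\le2^{-k},\qquad|Z_\alpha(P^{\gamma_k},Q_k^{\gamma_k})-Z_k|\le2^{-k}Z_k.$$
Then set $L_{k+1}=L^{(N)}$, with $N$ so large that for all $1\le j\le k$,
$$\|F(r_{k+1}^{\gamma_j})-F(r_k^{\gamma_j})\|_{L^1(P^{\gamma_j})}\le2^{-k},\qquad\|(r_{k+1}^{\gamma_j})^\alpha-(r_k^{\gamma_j})^\alpha\|_{L^1(P^{\gamma_j})}\le2^{-k}Z_j.$$

The masses $Q_k([i,i+1))$ do not depend on $k$, so $(Q_k)$ is tight. Let $Q$ be a subsequential weak limit. For each $j$, the sequences $F(r_k^{\gamma_j})$ and $(r_k^{\gamma_j})^\alpha$ are Cauchy in $L^1(P^{\gamma_j})$. Along the subsequence, $r_k^{\gamma_j}\to dQ^{\gamma_j}/dP^{\gamma_j}$ pointwise, which identifies their limits. Summing the errors gives, for the pair $(P,Q)$,
$$|J^{\gamma_j}-J_j|\le3\cdot2^{-j},\qquad|Z_\alpha^{\gamma_j}/Z_j-1|\le3\cdot2^{-j}.$$
In particular $Z_\alpha(P,Q)\le Z_\alpha^{\gamma_j}\to0$, so $P\perp Q$.

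Both $J^\gamma$ and $Z_\alpha^\gamma$ are monotone in $\gamma$. By (1) and (13),
$$\sup_{\gamma_{j+1}\le\gamma\le\gamma_j}|\mathrm{JS}^\gamma-g(z_j)|\longrightarrow0.$$
The lower and upper limits are therefore $a$ and $a'$. ∎

### 5.5 Proof of the Gaussian rates

*Proof of Theorem 5(1).* The formula for $J^\gamma$ follows from the finite-dimensional Gaussian KL formula, Lemma 2, and the trace norm convergence $\pi_nC_i\pi_n\to C_i$.

By Lemma 2, it suffices to prove the inequalities between $\mathrm{JS}$ and $J$ for nondegenerate Gaussians on $\mathbb R^n$. An invertible affine map turns such a pair into a product of pairs $\mathcal N(0,1),\mathcal N(d,\lambda)$. Both $J$ and $\log Z_\alpha$ are additive over products. For one factor, direct integration gives
$$2J=d^2(1+\lambda^{-1})+\int_1^\lambda(1-s^{-2})\,ds,$$
$$-2\log Z_\alpha=\frac{\alpha\beta d^2}{\alpha+\beta\lambda}+\log\frac{\alpha+\beta\lambda}{\lambda^\beta}=\alpha\beta\Big[\rho(\lambda)d^2(1+\lambda^{-1})+\int_1^\lambda\rho(s)(1-s^{-2})\,ds\Big],$$
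where $\rho(s)=(1+\alpha/s+\beta s)^{-1}$. Between $1$ and $\lambda$, the factor $1-s^{-2}$ has the sign of $\lambda-1$. Since $0<\rho\le(1+2\sqrt{\alpha\beta})^{-1}$, we obtain (8) from (1).

For any fixed $\gamma$, every $(d,\lambda)$ arises from a one-dimensional regularized pair. Letting $d\to\infty$ makes the ratio $\mathrm{JS}^\gamma/J^\gamma$ tend to $\alpha\beta(1-\rho(\lambda))$. The choices $\lambda=\sqrt{\alpha/\beta}$ and $\lambda\to\infty$ prove optimality. ∎

*Proof of Theorem 5(2).* **An integral formula.** Put $D=C_1-C_0$ and $A_t=A_0+tD$ for $0\le t\le1$. We claim that
$$\mathrm{JS}^\gamma=\frac{\alpha\beta}{2}\langle\delta,(A_0^{-1}+A_1^{-1}-A_\beta^{-1})\delta\rangle+\int_0^1w(t)\operatorname{tr}[(A_t^{-1}D)^2]\,dt,\tag{14}$$
where
$$w(t)=\tfrac12\big(\alpha\beta-\min\{\alpha t,\beta(1-t)\}\big)\ge0,\qquad\int_0^1w\,dt=\frac{\alpha\beta}{4}.$$

In finite dimension, $\phi(t)=\log\det A_t$ satisfies $-\phi''(t)=\operatorname{tr}[(A_t^{-1}D)^2]$. The covariance part of $2J^\gamma$ is $\phi'(0)-\phi'(1)=-\int_0^1\phi''$. That of $-2\log Z_\alpha^\gamma$ is
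$$\phi(\beta)-\alpha\phi(0)-\beta\phi(1)=-\int_0^1\min\{\alpha t,\beta(1-t)\}\,\phi''(t)\,dt.$$
The mean parts are $\langle\delta,(A_0^{-1}+A_1^{-1})\delta\rangle$ and $\alpha\beta\langle\delta,A_\beta^{-1}\delta\rangle$, respectively. So (1) gives (14). The formula passes to $\mathcal H$ by the approximation used in Proposition 1, since $\|A_t^{-1}\|\le1/\gamma$ uniformly in $t$.

**Comparison of operators.** Write $\Pi=\Pi_\gamma$, and set
$$G_t=(I-tS)^{-1},\qquad G_t^\gamma=C_0^{1/2}A_t^{-1}C_0^{1/2}.$$
By (2), formula (14) becomes
$$\mathrm{JS}^\gamma=\frac{\alpha\beta}{2}\langle v,(G_0^\gamma+G_1^\gamma-G_\beta^\gamma)v\rangle+\int_0^1w(t)\operatorname{tr}[(G_t^\gamma S)^2]\,dt.\tag{15}$$
Since $A_t=C_0^{1/2}G_t^{-1}C_0^{1/2}+\gamma I$, the Woodbury identity gives
$$E_t:=G_t-G_t^\gamma=G_t(G_t+C_0/\gamma)^{-1}G_t.$$
We have $\kappa^{-1}I\le G_t\le\kappa I$ and $\Pi=(I+C_0/\gamma)^{-1}$. Therefore
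$$\kappa^{-1}G_t\Pi G_t\le E_t\le\kappa\,G_t\Pi G_t.\tag{16}$$

**Covariance term.** By cyclicity of the trace,
$$\operatorname{tr}[(G_tS)^2]-\operatorname{tr}[(G_t^\gamma S)^2]=\operatorname{tr}[E_tS(G_t+G_t^\gamma)S].\tag{17}$$
As $0\le G_t^\gamma\le G_t$, this lies between $\operatorname{tr}(E_tSG_tS)$ and twice that number. The operators $G_t$ and $S$ commute, so
$$\operatorname{tr}(G_t\Pi G_tSG_tS)=\operatorname{tr}(\Pi SG_t^3S)\in[\kappa^{-3}\omega(\gamma),\ \kappa^3\omega(\gamma)].$$
With (16), we obtain
$$\kappa^{-4}\omega(\gamma)\le\operatorname{tr}[(G_tS)^2]-\operatorname{tr}[(G_t^\gamma S)^2]\le2\kappa^4\omega(\gamma).\tag{18}$$

**Mean term.** Using (16) and $G_tv=v+tSG_tv$,
$$0\le\langle v,E_tv\rangle\le\kappa\|\Pi^{1/2}G_tv\|^2\le2\kappa\big(\langle v,\Pi v\rangle+\kappa^2\|v\|^2\omega(\gamma)\big).\tag{19}$$
Hence $|\langle v,(E_0+E_1-E_\beta)v\rangle|$ is at most twice the right side of (19).

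**Conclusion.** By dominated convergence in an eigenbasis of $C_0$, both $\omega(\gamma)$ and $\langle v,\Pi v\rangle$ tend to zero. So (15) converges to the finite expression obtained by replacing each $G_t^\gamma$ with $G_t$. By Theorem 3, that expression equals $\mathrm{JS}$. Now (18) and (19) give (9) and (10).

Finally, $G_t^\gamma$ decreases as $\gamma$ increases. The identity behind (17) shows that $X\mapsto\operatorname{tr}[(XS)^2]$ is nondecreasing on positive operators. When $v=0$, monotonicity of $\mathrm{JS}^\gamma$ thus follows from (15). ∎
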